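\documentclass{article}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,hyperref}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Sharp Convergence Rates for Ravnest,\\ and Optimal Rates from Signed Averaging}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ravnest trains a model on $C$ clusters. Each cluster splits the model among at most $N$ peers, which apply gradients that are up to $T$ updates old, and the clusters are averaged every $\kappa$ updates. The original analysis states a rate of $O(1/\sqrt K)$ after $K$ updates for $T,\kappa=O(K^{1/4})$. We prove a stronger theorem for the same algorithm. It allows $T=O(K^{1/2})$, and its leading term contains the smoothness constant of a single submodel, which can be $N$ times smaller than that of the whole model. A matching lower bound determines the worst-case rate of Ravnest and shows that the restriction on $\kappa$ is real. We then lift that restriction by changing only the step sizes and averaging weights: half of the clusters take small steps uphill and enter the all-reduce with negative weights. This allows $T,\kappa=O(K^{1/2})$ without storing or sending any additional vector. No zero-respecting algorithm can improve either exponent.
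\end{abstract}

\section{Introduction}

A model that does not fit on one device can be trained by dividing it among several devices and replicating the resulting pipeline. Over slow links the pipelines have to run asynchronously, and the replicas can be averaged only occasionally. The usual remedies for the resulting errors are outer steps, momentum and control variates. Each needs an additional parameter-sized vector on devices that are already short of memory.

Menon, Menon and Ahirwar \cite{ravnest} proposed Ravnest for this setting. Write $L$ for the smoothness constant, $\Delta$ for the initial gap, $\sigma^2$ for the gradient variance, $s^2$ for the heterogeneity, and $\nu^2=\sigma^2+s^2$. For clusters of $N$ peers, their main theorem bounds the mean squared gradient norm by $O(\sqrt{N(N+L\nu^2)\Delta/K})$ after tuning the step size. Their corollary requires $K\gtrsim T^4+\kappa^4$ when the other parameters are fixed and $s>0$.

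This paper makes the following contributions.
\begin{itemize}
\item \textbf{A stronger bound for Ravnest} (Theorem \ref{main}, Corollary \ref{cor1}). The leading term becomes $\sqrt{N\ell\nu^2\Delta/K}$, where $\ell\le L$ is the smoothness constant of one submodel. Staleness costs only an additive $L\Delta T/K$.
\item \textbf{Signed averaging} (Corollary \ref{cor2}). With the same memory and traffic, the rate becomes
\[
O\left(\sqrt{\frac{N\ell\nu^2\Delta}{K}}+\frac{(N\ell+L(T+\kappa))\Delta}{K}\right).
\]
One counter per peer also removes $s$ from the leading term (Theorem \ref{quota}).
\item \textbf{Lower bounds.} Theorem \ref{lower} applies to all zero-respecting algorithms, with any amount of memory. Theorem \ref{tight} applies to Ravnest with any constant step size, and matches every term of Corollary \ref{cor1} when $\ell=L$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{llll}
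\hline
 & Leading term & Largest $T$ & Largest $\kappa$\\ \hline
Stated in \cite{ravnest} & $\sqrt{N(N+L\nu^2)\Delta/K}$ & $K^{1/4}$ & $K^{1/4}$\\
Ravnest, Corollary \ref{cor1} & $\sqrt{N\ell\nu^2\Delta/K}$ & $K^{1/2}$ & $K^{1/4}$\\
Signed averaging, Corollary \ref{cor2} & $\sqrt{N\ell\nu^2\Delta/K}$ & $K^{1/2}$ & $K^{1/2}$\\
With counters, Theorem \ref{quota} & $\sqrt{N\ell\sigma^2\Delta/K}$ & $K^{1/2}$ & $K^{1/2}$\\
Lower bound, Theorem \ref{lower} & $\sqrt{N\ell\sigma^2\Delta/K}$ & $K^{1/2}$ & $K^{1/2}$\\ \hline
\end{tabular}
\caption{The last two columns give the orders compatible with the rate $K^{-1/2}$, for $s>0$.}
\end{table}

\section{Related Works}

\subsection{Data and Model Parallelism}

Ilin and Richt\'arik \cite{ilin} model one asynchronous pipeline as stale SGD on a random block. They allow the blocks of a read to have different ages, assume bounded gradients, and obtain $O(N/\sqrt K+T^2/K)$. For local SGD without blocks or delays, Koloskova et al.\ \cite{unified} prove a bound with drift terms of order $K^{-2/3}$. Our estimate of the drift follows that line of work.

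\subsection{Asynchronous Stochastic Gradient Descent}

For full gradients and one shared model, delay is known to cost an additive $L\Delta T/K$ \cite{stich}. Without delay, block methods are known to benefit from block smoothness constants \cite{nesterov,dang}. Lian et al.\ \cite{lian} treat delays and coordinate updates together for a shared model and allow $T=O(\sqrt K)$. Their leading term contains the joint Lipschitz constant of $T$ coordinates, which is $L$ once $T\ge N$. We keep the constant of a single block at every delay, in the presence of local models.

\subsection{Reduction Techniques}

Small local steps followed by a large outer step suppress drift \cite{scaffold,yang}, and so does momentum \cite{cheng}. Rennala and Malenia SGD \cite{tyurin} discard stale gradients and accumulate minibatches. These methods keep an anchor model, a momentum vector or an accumulator, and their leading terms contain $L$. Signed averaging obtains the known effect of an outer step without the anchor. We are not aware of an earlier use of this device.

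\subsection{Lower Bounds}

Theorem \ref{lower} adapts known chain constructions \cite{carmon} for noise \cite{arjevani}, delay \cite{delay} and communication \cite{patel} to block smoothness. Theorem \ref{tight} uses the idea that asymmetric curvature turns the spread of the local models into a bias \cite{woodworth,glasgow}. That idea was recently used to obtain sharp rates for SCAFFOLD \cite{tovmasyan}.

\section{Proposed Method}

The problem is to find a point of small gradient for
\[
f(x)=\frac1C\sum_{i=1}^C f_i(x),\qquad f(x^0)-\inf f\le\Delta .
\]
Cluster $i$ holds a model $x_i$ and partitions its coordinates into $N_i$ submodels, with projections $S_{i,1},\dots,S_{i,N_i}$. The partitions may differ between clusters. Let $N=\max_iN_i$.

\subsection{Asynchronous Model Parallel Training}

We use the model of \cite[Algorithm 2]{ravnest}. At tick $t$, a uniformly random cluster $i_t$ and a uniformly random peer $p_t$ of that cluster obtain the stale block gradient
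\[
g_t=S_{i_t,p_t}\nabla F(x_{i_t}^{t-\tau_t},b_t).
\]
The all-reduce in that algorithm is exact, so the averaging error $\Delta_a$ of \cite{ravnest} is zero.

Two points in the original analysis need correction. First, a common step size $\eta$ is inconsistent when the $N_i$ differ. Take $C=2$, $N_1=1$, $N_2=2$, $\kappa=1$, $T=\sigma=0$ and $f_{1,2}(x)=\frac12\|x\|^2\mp sz$, where $z$ is the first coordinate. Then
\[
\E z^{t+1}=\E z^t-\tfrac{\eta}{8}(3\E z^t-s).
\]
For every small $\eta$ the squared gradient is therefore asymptotically at least $s^2/9$, whereas \cite[Theorem 1]{ravnest} gives $O(\eta)$. This is objective inconsistency \cite{fednova}, and we remove it by rescaling the steps, as in \cite{mahran}.

Second, \cite[Lemma 2]{ravnest} moves a local model with step $\eta/C$, although the algorithm moves it with step $\eta$. This underestimates the drift. Our proofs do not use any result of \cite{ravnest}.

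\subsection{Signed All-Reduce Mechanism for Parameter Averaging}

Let the all-reduce compute $\sum_iw_ix_i$, for nonzero weights with $\sum_iw_i=1$. Given $\gamma>0$, put
\[
\eta_i=\frac{\gamma N_i}{w_i},\qquad \beta=C\min_i|w_i|,\qquad x^t=\sum_iw_ix_i^t .
\]
The global model moves by $-\gamma N_{i_t}g_t$ whatever the weights are, while the local steps shrink like $1/\beta$. The choice $w_i=1/C$ has $\beta=1$. For $N_i=N$ it is exactly Ravnest with $\eta=\gamma CN$.

Positive weights cannot give $\beta>1$. Signed weights give any $\beta$ when $C\ge2$: assign $w_i=-\beta/C$ to $\lceil C/2\rceil$ clusters, and give the others equal weights so that the sum is one. A cluster with a negative weight has a negative step size and moves uphill. The two signs cancel in the all-reduce.

\subsection{The Algorithm}

\begin{algorithm}[h]
\caption{Ravnest with general weights}\label{alg}
\begin{algorithmic}[1]
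\Require common initial model $x^0$, step parameter $\gamma$, weights $w_i$, period $\kappa$
\For{$t=0,\dots,K-1$}
\State Peer $p_t$ of cluster $i_t$ obtains $g_t$ and applies $x_{i_t}\gets x_{i_t}-\eta_{i_t}g_t$
\If{$\kappa$ divides $t+1$}
\State All clusters simultaneously set $x_i\gets\sum_jw_jx_j$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We also analyze a \emph{counted variant} of Algorithm \ref{alg}. It averages every $T+m$ ticks, where $T+m$ is a multiple of $\kappa$. Gradients from the first $T$ ticks of a period are dropped. In the rest of the period, each peer of cluster $i$ applies only its first $q_i=\lfloor m/(2CN_i)\rfloor$ gradients, with step size $1/(2LCw_iq_i)$.

\subsection{Theoretical Analysis}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item \textbf{Unbiased Gradient:} $\E_b\nabla F(x,b)=\nabla f_i(x)$ for a minibatch $b$ of cluster $i$.
\item \textbf{Lipschitz Condition:} every $\nabla f_i$ is $L$-Lipschitz.
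\item \textbf{Bounded Variance:} $\E_b\|\nabla F(x,b)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i$ and $x$, and $\frac1C\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le s^2$ for all $x$.
\item \textbf{Bounded Delay:} $0\le\tau_t\le\min\{t,T\}$.
\item \textbf{Independence:} the triples $(i_t,p_t,b_t)$ are independent of each other and of the sequence of delays.
\end{enumerate}
\end{assumption}

These are the conditions used in \cite{ravnest}, whose proof treats the delays as fixed.

\subsubsection{Notations and Definitions Used}

Let $\ell\in(0,L]$ be any number such that
\begin{equation}\label{block}
|f(x+v)-f(x)-\langle\nabla f(x),v\rangle|\le\frac\ell2\|v\|^2
\end{equation}
whenever $v$ is supported on one submodel of one cluster. This is not a further assumption, since $\ell=L$ always works. Define
\[
B^2=(\kappa-1)\left(\kappa s^2+\min\{\kappa,C\}N\nu^2\right),\qquad P^2=(\kappa-1)(\kappa+CN),
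\]
\[
\mathcal E_K=\frac1K\sum_{t=0}^{K-1}\E\|\nabla f(x^t)\|^2 .
\]
In all statements and proofs, $\lesssim$ and $\gtrsim$ hide absolute constants only.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, if $\gamma\left(N\ell+L(T+\kappa)+LP/\beta\right)\le1/200$, then Algorithm \ref{alg} satisfies, for every $K\ge1$,
\[
\mathcal E_K\le\frac{10\Delta}{\gamma K}+36\gamma N\ell\nu^2+\frac{1000\gamma^2L^2B^2}{\beta^2}.
\]
\end{theorem}

\begin{corollary}\label{cor1}
With $w_i=1/C$ and a suitable $\gamma$,
\[
\mathcal E_K\lesssim\mathcal R:=\sqrt{\frac{N\ell\nu^2\Delta}{K}}+\left(\frac{LB\Delta}{K}\right)^{2/3}+\frac{(N\ell+L(T+\kappa+P))\Delta}{K}.
\]
\end{corollary}

\begin{corollary}\label{cor2}
With $\beta^2\ge(C+\kappa/N)L/\ell$ and a suitable $\gamma$,
\[
\mathcal E_K\lesssim\sqrt{\frac{N\ell\nu^2\Delta}{K}}+\frac{(N\ell+L(T+\kappa))\Delta}{K}.
\]
\end{corollary}

The bound of Corollary \ref{cor2} does not contain $C$. For given $T$ and $\kappa$ it therefore gives linear speedup in the number of clusters. When $\ell=L/N$ it does not contain $N$ either.

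The usual way to handle staleness is the inequality $\|\nabla f(x^t)-\nabla f(x^r)\|\le L\|x^t-x^r\|$. Here it would add a term $\gamma^2L^2N(T+\kappa)\nu^2$, which puts $L$ back in place of $\ell$ at step sizes of order $1/(L(T+\kappa))$. We use instead the \emph{conditional mean} of the gradient. Lemma \ref{mean} shows that it responds to random block updates with the constant $\sqrt{L\ell}$, which is exactly what is needed.

\begin{theorem}\label{quota}
Let Assumption \ref{ass} hold, let $0<\eps^2\le L\Delta$, and put $\chi=L/\ell$ and $Q=\chi(1+s^2/\eps^2)$. Run the counted variant with $\beta^2\ge1152Q+72C\chi^2$ and the smallest admissible
\[
m\ge\max\left\{8CN\ln(192Q),\ 128N\sigma^2/(\chi\eps^2)\right\}
\]
for $\lceil8L\Delta/\eps^2\rceil$ periods. The model $\hat x$ at the start of a uniformly random period satisfies $\E\|\nabla f(\hat x)\|^2\le\eps^2$, and the number of ticks is
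\[
K\lesssim\frac{N\ell\sigma^2\Delta}{\eps^4}+\frac{L\Delta\,(T+\kappa+CN\ln(2Q))}{\eps^2}.
\]
\end{theorem}

For the first lower bound, consider algorithms that start at $0$, receive the gradients $g_t$, and communicate every $\kappa$ ticks. Such an algorithm is \emph{zero-respecting} if a coordinate of $x_i^t$ is nonzero only when it was nonzero in an earlier gradient of cluster $i$, or in a gradient of any cluster before the last communication. The output may use the coordinates of all gradients received.

\begin{theorem}\label{lower}
There is an absolute $c>0$ with the following property. Let $C\ge2$, $N_i=N$, $\ell\le L\le N\ell$ and $0<\eps^2\le c\ell\Delta$. If a zero-respecting algorithm attains $\E\|\nabla f(\hat x)\|^2\le\eps^2$ in $K$ ticks on every instance of Assumption \ref{ass} and \eqref{block}, then
\[
K\gtrsim\frac{N\ell\sigma^2\Delta}{\eps^4}+\frac{(N\ell+LT)\Delta}{\eps^2}.
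\]
If also $\eps^2\le cs^2$, then $K\gtrsim\kappa\min\{L\Delta,s^2\}/\eps^2$.
\end{theorem}

In this class, Corollary \ref{cor2} is thus optimal up to an absolute constant when $s\lesssim\sigma$ and either $\kappa\lesssim T+1$ or $s^2\gtrsim L\Delta$. Theorem \ref{quota} is optimal when $s^2\gtrsim L\Delta$ and $T+\kappa\gtrsim CN\ln(2Q)$. The last condition holds once a peer computes a logarithmic number of gradients per period on average.

\begin{theorem}\label{tight}
There is an absolute $c_0>0$ with the following property. Let $C,\kappa\ge2$, $N_i=N$, $\ell=L$ and $K\ge P/c_0$. For every constant step size $\eta>0$, some instance of Assumption \ref{ass} forces Ravnest to have
\[
\mathcal E_K\gtrsim\min\{\mathcal R,\ L\Delta,\ B^2/P^2\}.
\]
\end{theorem}

The last two entries of the minimum do not depend on $K$. Once $\mathcal R$ falls below them, it is the worst-case rate of optimally tuned Ravnest, up to an absolute constant. In particular, for fixed $s>0$ the term $(\kappa/K)^{2/3}$ is unavoidable with uniform weights, while signed weights reduce it to $\kappa/K$.

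\subsection{Implementation Details}

Each peer multiplies its submodel by $w_i$ in place, and the rings sum the results. The rings, messages and stored vectors are those of Ravnest. The cost is numerical precision: rounding errors in the local models are amplified by $\sum_i|w_i|\le1+2\beta$, which corresponds to about $\log_2\beta$ bits. For $\ell=L$, Corollary \ref{cor2} needs only $\beta=\sqrt{C+\kappa/N}$. Our analysis assumes exact arithmetic.

\section{Conclusion}

Ravnest tolerates staleness of order $\sqrt K$, and its leading term is governed by the curvature of one submodel. Its sensitivity to the averaging period comes from the uniform weights, and signed weights remove it without additional vectors.

These results concern the random activation model of \cite{ravnest}, and we report no experiments. In a physical pipeline the stages share minibatches and the delay depends on the stage. We cover neither feature, and the gain from $L$ to $\ell$ uses independent minibatches. We also leave open whether the drift term of Corollary \ref{cor1} is sharp for $\ell\ll L$.

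\appendix
\section*{APPENDIX}

We condition on the delays throughout. Let $\F_t$ be generated by the draws before tick $t$, and write $\E_t=\E[\,\cdot\mid\F_t]$. The gradients grow at most linearly, so all iterates have finite second moments by induction.

\section{Proof for Theorem \ref{main}}\label{appmain}

Let $D=T+\kappa$, and let $r(t)=\kappa\lfloor(t-\tau_t)/\kappa\rfloor$ be the last averaging time at or before the read. Then $t-D<r(t)\le t$, and every cluster holds $x^{r(t)}$ at time $r(t)$. Put
\[
y_i^t=x_i^{t-\tau_t},\qquad u_t=\frac1C\sum_i\nabla f_i(y_i^t),\qquad h_t=\nabla f(x^{r(t)}),\qquad e_t=u_t-h_t,
\]
\[
a_t=\E\|\nabla f(x^t)\|^2,\qquad G_t=\frac1C\sum_i\E\|\nabla f_i(y_i^t)\|^2,\qquad Y_t=\frac{L^2}C\sum_i\E\|y_i^t-x^{r(t)}\|^2 .
\]
The all-reduce preserves $\sum_iw_ix_i$. Hence $\delta_t=x^{t+1}-x^t=-\gamma N_{i_t}g_t$ is supported on one submodel, and
\begin{equation}\label{moments}
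\E_t\delta_t=-\gamma u_t,\qquad \E\|\delta_t\|^2\le\gamma^2N(\sigma^2+G_t).
\end{equation}
Let $\hat a_t$ and $\hat G_t$ be the maxima of $a_j$ and $G_j$ over the indices $j\ge0$ in $(t-D,t]$. Both are zero for $t<0$. With all sums over $0\le t<K$, define
\[
\mathsf A=\sum\hat a_t,\quad \mathsf G=\sum\hat G_t,\quad \mathsf H=\sum\E\|h_t\|^2,\quad \mathsf E=\sum\E\|e_t\|^2,\quad \mathsf V=\sum\E\|\delta_t\|^2 .
\]
Both $K\mathcal E_K$ and $\mathsf H$ are at most $\mathsf A$, so it suffices to bound $\mathsf A$.

\paragraph{Local drift.}
Set $\theta=2\gamma^2L^2P^2/\beta^2\le2/200^2$ and $\theta_1=2\gamma^2L^2(\kappa-1)CN/\beta^2\le\theta$. Lemma \ref{drift} gives $Y_t\le\theta_1\sigma^2+\theta\hat G_t$. Comparing $\nabla f_i(y_i^t)$ with $\nabla f_i(x^{r(t)})$ and then with $h_t$ gives $G_t\le3(Y_t+s^2+\hat a_t)$. Taking the maximum over a window,
\[
\hat G_t\le3\left(s^2+\theta_1\sigma^2+\hat a_t+\hat a_{t-D}+\theta\hat G_t+\theta\hat G_{t-D}\right).
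\]
Summing and using $6\theta\le1/2$, we get $\mathsf G\le6K(s^2+\theta_1\sigma^2)+12\mathsf A$. By \eqref{moments} and Lemma \ref{drift},
\begin{align}
\mathsf V&\le\gamma^2N(6K\nu^2+12\mathsf A),\label{V}\\
\mathsf E&\le\frac{\min\{\kappa,C\}}{C}\left(K\theta_1\sigma^2+\theta\mathsf G\right)\le\frac{12K\gamma^2L^2B^2}{\beta^2}+12\theta\mathsf A.\label{Eb}
\end{align}

\paragraph{Staleness.}
Define
\[
\rho_t=\sum_{0\le j<K,\ |j-t|<D}\left(4\gamma^2L^2D\,\E\|u_j\|^2+8L\ell\,\E\|\delta_j\|^2\right),\qquad \mathsf R=\sum_{t<K}\rho_t .
\]
By Lemma \ref{mean}, for $r\le r'$ in $(t-D,t+D]\cap[0,K]$,
\begin{equation}\label{rho}
\E\|\E_r\nabla f(x^{r'})-\nabla f(x^r)\|^2\le\rho_t .
\end{equation}
Each $j$ occurs in fewer than $2D$ of the sums $\rho_t$, and $\sum_{j<K}\E\|u_j\|^2\le2\mathsf A+2\mathsf E$. Therefore
\begin{equation}\label{R}
\mathsf R\le16\gamma^2L^2D^2(\mathsf A+\mathsf E)+16L\ell D\,\mathsf V.
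\end{equation}

\paragraph{Descent.}
By \eqref{block} and \eqref{moments},
\[
\E f(x^{t+1})\le\E f(x^t)-\gamma\E\langle\nabla f(x^t),h_t+e_t\rangle+\frac\ell2\E\|\delta_t\|^2 .
\]
The vector $h_t$ is $\F_{r(t)}$-measurable. So \eqref{rho} gives
\[
\E\langle\nabla f(x^t),h_t\rangle=\E\langle\E_{r(t)}\nabla f(x^t),h_t\rangle\ge\tfrac12\E\|h_t\|^2-\tfrac12\rho_t .
\]
Also $|\E\langle\nabla f(x^t),e_t\rangle|\le a_t/32+8\E\|e_t\|^2$. Summing, we obtain for every $k\le K$
\[
\E f(x^k)-\inf f+\frac\gamma2\sum_{t<k}\E\|h_t\|^2\le M:=\Delta+\gamma\left(\frac{\mathsf R}2+\frac{\mathsf A}{32}+8\mathsf E\right)+\frac{\ell\mathsf V}2 .
\]
Thus $\mathsf H\le2M/\gamma$. Since $\|\nabla f\|^2\le2L(f-\inf f)$, we also have $a_k\le2LM$ for all $k\le K$.

\paragraph{From averaging times to all times.}
Let $t<K-D$ and $r'=r(t+D)>t$. For $r\ge0$ in $(t-D,t]$, Jensen's inequality and \eqref{rho} give $a_r\le2a_{r'}+2\rho_t$. Hence $\hat a_t\le2\E\|h_{t+D}\|^2+2\rho_t$. For the remaining values of $t$, of which there are at most $D$, use $\hat a_t\le2LM$. Together,
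\[
\mathsf A\le2\mathsf H+2\mathsf R+2LDM\le\frac{5M}\gamma+2\mathsf R
=\frac{5\Delta}\gamma+\frac92\mathsf R+\frac5{32}\mathsf A+40\mathsf E+\frac{5\ell\mathsf V}{2\gamma}.
\]
Inserting \eqref{R} with $\gamma LD\le1/200$ gives
\[
\mathsf A\le\frac{5\Delta}\gamma+0.16\,\mathsf A+41\mathsf E+\frac{3\ell\mathsf V}\gamma .
\]
Now insert \eqref{V} and \eqref{Eb}. The coefficient of $\mathsf A$ on the right is $0.16+492\theta+36\gamma N\ell<1/2$. Therefore
\[
\frac{\mathsf A}2\le\frac{5\Delta}\gamma+18K\gamma N\ell\nu^2+\frac{492K\gamma^2L^2B^2}{\beta^2},
\]
which proves the theorem.

\section{Proofs for Corollaries \ref{cor1} and \ref{cor2}}

For Corollary \ref{cor1}, substitute $\beta=1$ and
\[
\gamma=\min\left\{\frac1{200(N\ell+L(T+\kappa+P))},\ \sqrt{\frac\Delta{N\ell\nu^2K}},\ \left(\frac\Delta{L^2B^2K}\right)^{1/3}\right\}
\]
into Theorem \ref{main}. An entry with zero denominator is omitted.

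For Corollary \ref{cor2}, put $\Lambda=N\ell+L(T+\kappa)$. The condition on $\beta$ gives $L^2P^2/\beta^2\le L\kappa\cdot N\ell\le\Lambda^2/4$. Hence $\gamma=\min\{1/(300\Lambda),\sqrt{\Delta/(N\ell\nu^2K)}\}$ is admissible. Since $B^2\le P^2\nu^2$,
\[
\gamma^2L^2B^2/\beta^2\le(\gamma L\kappa)\,\gamma N\ell\nu^2\le\gamma N\ell\nu^2/300 .
\]
Thus $\mathcal E_K\le10\Delta/(\gamma K)+40\gamma N\ell\nu^2$, and the claim follows.

\section{Proof for Theorem \ref{quota}}

Condition on the past at the start of a period, when all clusters hold $x$. Put
\[
g=\nabla f(x),\qquad \Gamma=\frac1{2L},\qquad \varsigma=\frac{16N\sigma^2}m,\qquad \zeta^2=\frac1C\sum_i\|\nabla f_i(x)\|^2\le s^2+\|g\|^2 .
\]
A peer of cluster $i$ is activated $m/(CN_i)\in[2q_i,4q_i]$ times on average in the last $m$ ticks. By the Chernoff bound, it misses its quota with probability at most $e^{-m/(8CN)}\le1/(192Q)$.

Every applied gradient reads a model $y_i^t$ of the current period. Let $d_i$ be the maximum of $\E\|x_i^t-x\|^2$ over that period. Split the gradient into $\nabla f_i(x)$, the difference $\nabla f_i(y_i^t)-\nabla f_i(x)$, and the noise. For each part, consider $q_i^{-1}$ times the sum of its applied blocks in cluster $i$, up to any fixed tick.
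\begin{itemize}
\item The first sum has norm at most $\|\nabla f_i(x)\|$.
\item The second has at most $q_i$ terms in each block, and $y_i^t$ is independent of $(i_t,p_t)$. By Cauchy--Schwarz, its second moment is at most $mL^2d_i/(CN_iq_i)\le4L^2d_i$.
\item The third is a martingale, with second moment at most $m\sigma^2/(CN_iq_i^2)\le C\varsigma$.
\end{itemize}
Hence $d_i\le3(\Gamma/\beta)^2(\|\nabla f_i(x)\|^2+4L^2d_i+C\varsigma)$. As $\beta^2\ge6$, this gives $4L^2d_i\le6(\|\nabla f_i(x)\|^2+C\varsigma)/\beta^2$.

The model after the all-reduce is $x^+=x-\Gamma(g+\xi+\omega)$. Here $\xi$ is the average of the noise sums over the clusters. It is a sum of martingale differences, each supported on one submodel, whose second moments add up to at most $\varsigma$. The vector $\omega$ collects the missed quotas and the second sums, so
\begin{equation}\label{omega}
\E\|\omega\|^2\le\frac{2\zeta^2}{192Q}+\frac{12(\zeta^2+C\varsigma)}{\beta^2}.
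\end{equation}
Let $y=x-\Gamma g-\Gamma\xi$. Apply $L$-smoothness to the step $-\Gamma g$, and then \eqref{block} to the increments of $\xi$ one at a time:
\[
\E f(y)\le f(x)-\tfrac34\Gamma\|g\|^2+\Gamma\varsigma/(4\chi).
\]
Since $\|\nabla f(y)\|\le\frac32\|g\|+\frac12\|\xi\|$ and $\chi\ge1$,
\[
f(x^+)-f(y)\le\Gamma\|\nabla f(y)\|\|\omega\|+\frac\Gamma4\|\omega\|^2\le\Gamma\left(\frac{\|g\|^2}4+\frac{\|\xi\|^2}{4\chi}+3\chi\|\omega\|^2\right).
\]
By \eqref{omega} and the choice of $\beta$,
\[
3\chi\E\|\omega\|^2\le\frac{\chi\zeta^2}{16Q}+\frac\varsigma{2\chi}\le\frac{\eps^2+\|g\|^2}{16}+\frac\varsigma{2\chi}.
\]
The choice of $m$ gives $\varsigma/\chi\le\eps^2/8$. Adding these estimates,
\[
\E f(x^+)\le f(x)-\tfrac{\Gamma}{16}\left(7\|g\|^2-3\eps^2\right).
\]
Summing over $R=\lceil8L\Delta/\eps^2\rceil$ periods gives $7\E\|\nabla f(\hat x)\|^2\le32L\Delta/R+3\eps^2\le7\eps^2$. Finally $K=R(T+m)$, and $m$ exceeds its stated lower bound by at most $\kappa$.

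\section{Proof for Theorem \ref{lower}}

We use the function $H=\sum_{j=1}^dH_j$ on $\mathbb R^d$ from \cite{carmon}; see also \cite[Lemma 2]{arjevani}. Its terms are
\[
H_1=-\Psi(1)\Phi(x_1),\qquad H_j=\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j).
\]
The fixed functions $\Psi,\Phi$ and their first two derivatives are bounded, and $\Psi$ vanishes on $(-\infty,1/2]$. Moreover, $\|\nabla H(x)\|>1$ whenever $x_d=0$.

Call the index of the last nonzero entry of a vector its \emph{progress}. At a point of progress $j$ the gradient has progress at most $j+1$, and only $H_{j+1}$ contributes to entry $j+1$.

For $\Lambda\in\{\ell,L\}$ let $H^\Lambda(x)=(4\eps^2/\rho)H(\rho x/(2\eps))$, where $\rho$ is a small absolute multiple of $\Lambda$. The Hessians are tridiagonal, so we can choose this multiple to make three times any partial sum of the terms $\Lambda$-smooth. The gradient entries of such sums are $O(\eps)$, and the initial gap is $O(\eps^2d/\Lambda)$. We may therefore take $d\ge2$ of order $\Lambda\Delta/\eps^2$. Every point of progress below $d$ has gradient norm above $2\eps$, so the algorithm must reach progress $d$ with probability at least $3/4$. In the instances below, all clusters use the same $N$ blocks.

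\paragraph{Noise and blocks.}
Let every $f_i$ be $H^\ell$ of the first block. At a point of progress $j$, the oracle multiplies entry $j+1$ of the gradient by $\mathrm{Bernoulli}(q)/q$. The variance is $O(\eps^2(1-q)/q)$, so some $q$ of order $\min\{1,\eps^2/\sigma^2\}$ is admissible. A tick raises the largest progress seen so far with conditional probability at most $q/N$. Hence $Kq/N\ge3d/4$, which gives $K\gtrsim N\ell\Delta(\eps^{-2}+\sigma^2\eps^{-4})$.

\paragraph{Delay.}
Write $x=(x_{(1)},\dots,x_{(N)})$ with $x_{(p)}\in\mathbb R^d$, and let $f_i(x)=H^L(N^{-1/2}\sum_px_{(p)})$, without noise. This substitution preserves gradient norms and smoothness, and \eqref{block} holds with $L/N\le\ell$. Measure progress by its maximum over the blocks, and set $\tau_t=\min\{t,T\}$. Successive increases in progress are at least $T+1$ ticks apart. So $K\ge(d-1)(T+1)\gtrsim LT\Delta/\eps^2$.

\paragraph{Communication.}
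Use the last $f$, with $d\ge2$ a small multiple of $\min\{L\Delta,s^2\}/\eps^2$. Give the odd terms, multiplied by $C/\lfloor C/2\rfloor\le3$, to $\lfloor C/2\rfloor$ clusters. Give the even terms, multiplied by $C/\lceil C/2\rceil$, to the others. Every $f_i$ is $L$-smooth, and the heterogeneity is $O(\eps^2d)\le s^2$. No cluster holds two consecutive terms, so the progress grows by at most one per period. Hence $K\ge(d-1)\kappa$.

\section{Proof for Theorem \ref{tight}}

Write $\eta=\gamma CN$. In the three instances below, all delays are zero and all clusters use the same blocks. Note that $\kappa\le2P$. Call $\mu$ \emph{admissible} if
\[
\mu\le L/2,\qquad \gamma\mu P\le c_0,\qquad \gamma\mu K\ge1,
\]
where $c_0$ is a sufficiently small absolute constant. Let $s_i=s$ for $\lfloor C/2\rfloor$ clusters and $s_i=-s$ for as many others, and let $s_i=0$ for the remaining cluster if $C$ is odd. At least $2C/3$ clusters have $|s_i|=s$.

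\paragraph{Small steps.}
Let $f_i=\mu z^2/2$ for one coordinate $z$, without noise, where $\mu=\min\{L,1/(2\gamma K)\}$ and $z^0=\sqrt{2\Delta/\mu}$. Then $\E z^t=(1-\gamma\mu)^tz^0\ge z^0/2$ for $t<K$. Therefore
\begin{equation}\label{slow}
\mathcal E_K\gtrsim\min\{L\Delta,\ \Delta/(\gamma K)\}.
\end{equation}

\paragraph{Sampling of clusters.}
For admissible $\mu$, let $f_i=\mu z^2/2+s_iz$ and $z^0=0$, without noise. In the notation of Appendix \ref{appmain}, \eqref{moments} holds with equality, so
\[
a_{t+1}=(1-2\gamma\mu)a_t+\gamma^2\mu^2NG_t .
\]
Choose $k\in[K/2,K)$ with $a_k\le3\mathcal E_K$. Summing the recursion gives
\[
\gamma^2\mu^2N\sum_{t<k}G_t\le3\mathcal E_K+2\gamma\mu K\mathcal E_K\le5\gamma\mu K\mathcal E_K.
\]
Define $Y_t$ with $\mu$ in place of $L$. We have $s_i=f_i'(z_i^t)-\mu(z_i^t-z^t)-\mu z^t$, and the mean $z^t$ minimizes the mean squared distance to the $z_i^t$. Hence $\frac23s^2\le3(G_t+Y_t+a_t)$. By Lemma \ref{drift}, $\sum_{t<k}Y_t\le2\gamma^2\mu^2P^2\sum_{t<k}G_t\le\sum_{t<k}G_t$. It follows that $s^2/9\le10\mathcal E_K/(\gamma\mu N)+\mathcal E_K$, that is,
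\begin{equation}\label{samp}
\mathcal E_K\gtrsim s^2\min\{1,\gamma\mu N\}.
\end{equation}

\paragraph{Drift.}
For admissible $\mu$, take $x^0=0$ and
\[
f(x)=\frac\mu2\|x\|^2+\frac\mu4z\|x\|,\qquad f_i(x)=f(x)+s_i\langle v,x\rangle,
\]
where $z$ is one coordinate of $x\in\mathbb R^{2N+1}$. The gradient noise is $\pm\sigma v'$ with a fair random sign. The unit vectors $v,v'$ have disjoint supports that avoid $z$, and each has one entry $N^{-1/2}$ in every block.

The function $z\|x\|$ has gradient norm at most $2\|x\|$, and Hessian norm at most $3$ away from the origin. So $f$ is $2\mu$-smooth, is minimized at $0$, and satisfies
\[
\tfrac\mu2\|x\|\le\|\nabla f(x)\|\le2\mu\|x\|,\qquad \partial_zf(x)\ge\mu z+\tfrac\mu4\|x\| .
\]
With $m_t=\frac1C\sum_i\E\|x_i^t\|$, equation \eqref{moments} gives
\begin{equation}\label{push}
\E z^{t+1}\le(1-\gamma\mu)\E z^t-\tfrac{\gamma\mu}4m_t .
\end{equation}
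We show next that $m_t$ is at least of order $\gamma B$ on average over each period.

Fix a cluster with $|s_i|=s$. Let $J=\lfloor\kappa/2\rfloor$, and let $k$ and $k+J$ lie in the same period $[a\kappa,(a+1)\kappa)$. For $j\le J$ write
\[
x_i^{k+j}=x_i^k-W_j-X_j,
\]
where $W_j$ collects the applied blocks of $\eta(s_iv\pm\sigma v')$ and $X_j$ those of $\eta\nabla f(x_i^t)$. We claim that
\begin{equation}\label{W}
c_1\gamma B\le\E\|W_J\|\le\E\max_j\|W_j\|\le c_2\gamma B
\end{equation}
for absolute $c_1,c_2>0$. Let $n$ be the number of activations of the cluster in these $J$ ticks, and let $\lambda=\E n=J/C$. Observe that $\eta\min\{\lambda,\sqrt\lambda\}/\sqrt N=\gamma\sqrt{NJ\min\{J,C\}}$.

For the lower bound in \eqref{W}, first note that $\|\E W_J\|=\gamma Js$. Given the activations, the part of $W_J$ on the support of $v$ has norm at least $\eta s\sqrt{n/N}$. The other part is a sum with independent signs. Its second moment is $\eta^2\sigma^2n/N$ and its fourth moment is at most three times the square of this. By H\"older's inequality its mean norm is at least $\eta\sigma\sqrt{n/(3N)}$. H\"older's inequality also gives $\E\sqrt n\ge(\E n)^{3/2}/(\E n^2)^{1/2}\ge\lambda/\sqrt{1+\lambda}$. These estimates give the lower bound.

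For the upper bound, each nonzero increment has norm $\eta\nu/\sqrt N$. If $\lambda\le1$, the triangle inequality gives the bound $\eta\nu\lambda/\sqrt N$. If $\lambda>1$, Doob's inequality gives the bound $\gamma Js+2\eta\nu\sqrt{\lambda/N}$. This proves \eqref{W}.

An increment of $X$ has conditional mean $\gamma\nabla f(x_i^t)$ and conditional second moment $\gamma^2CN\|\nabla f(x_i^t)\|^2$. Lenglart's inequality \cite{lenglart} implies that a square-integrable vector martingale $Z$ with $Z_0=0$ satisfies
\[
\E\max_j\|Z_j\|\le3\,\E\Big(\sum_j\E[\|Z_{j+1}-Z_j\|^2\mid\text{past}]\Big)^{1/2}.
\]
Put $M=\E\max_{j\le J}\|x_i^{k+j}\|$. Applying this to the martingale part of $X$,
\[
\E\max_j\|X_j\|\le2\gamma\mu\left(J+3\sqrt{JCN}\right)M\le8c_0M .
\]
For $c_0\le1/16$ we get $M\le2(\E\|x_i^k\|+c_2\gamma B)$. If also $c_0\le c_1/(32c_2)$, the triangle inequality gives
\[
\E\|x_i^{k+J}\|+2\E\|x_i^k\|\ge c_1\gamma B/2 .
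\]
There are at least $\kappa/2$ choices of $k$ in a period. Summing over them and averaging over the clusters shows that $\sum_tm_t\gtrsim\kappa\gamma B$ on every period.

Now let $t\ge K/2\ge1/(2\gamma\mu)$, and unroll \eqref{push}. The last $\lfloor1/(2\gamma\mu)\rfloor$ ticks before $t$ have discount factors at least $1/2$. They contain at least $1/(4\gamma\mu\kappa)$ complete periods, because $\gamma\mu\kappa\le2c_0$ is small. Hence $-\E z^t\gtrsim\gamma B$. Since $\|\nabla f(x^t)\|\ge\mu|z^t|/2$,
\begin{equation}\label{bias}
\mathcal E_K\gtrsim(\gamma\mu B)^2 .
\end{equation}

\paragraph{Combining the instances.}
Let $\mathcal E^*$ be the supremum of $\mathcal E_K$ over all instances. If $\gamma LK<2$, then \eqref{slow} gives $\mathcal E^*\gtrsim L\Delta$. If $\gamma LP>2c_0$, then $\mu=c_0/(\gamma P)$ is admissible because $K\ge P/c_0$, and \eqref{bias} gives $\mathcal E^*\gtrsim B^2/P^2$.

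In the remaining case $\mu=L/2$ is admissible, and
\[
\mathcal E^*\gtrsim\frac\Delta{\gamma K}+s^2\min\{1,\gamma LN\}+(\gamma LB)^2 .
\]
The first term is $\gtrsim L(\kappa+P)\Delta/K$. The first and third together are $\gtrsim(LB\Delta/K)^{2/3}$. Ravnest with a uniformly random iterate as output is zero-respecting. By Theorem \ref{lower}, either $\mathcal E^*\gtrsim L\Delta$ and we are done, or
\[
\mathcal E^*\gtrsim\sigma\sqrt{NL\Delta/K}+L(N+T)\Delta/K .
\]
Only the term $s\sqrt{NL\Delta/K}$ of $\mathcal R$ remains. If $\gamma LN\le1$, bound it by $\Delta/(\gamma K)+\gamma LNs^2$. Otherwise bound it by $s^2+NL\Delta/K$. In both cases it is $\lesssim\mathcal E^*$, so $\mathcal E^*\gtrsim\mathcal R$.

\section{Proofs for Supporting Lemmas}

The notation is that of Appendix \ref{appmain}. Neither lemma restricts the step size.

\begin{lemma}\label{mean}
For $r\le t$,
\[
\E\|\E_r\nabla f(x^t)-\nabla f(x^r)\|^2\le2\gamma^2L^2(t-r)\sum_{j=r}^{t-1}\E\|u_j\|^2+8L\ell\sum_{j=r}^{t-1}\E\|\delta_j\|^2 .
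\]
\end{lemma}

\noindent\emph{Proof.} As in Landau's interpolation inequality, we replace a derivative by a finite difference. Let
\[
\psi=\E_r\nabla f(x^t)-\nabla f(x^r),\qquad v=\frac{\psi}{4L},\qquad \varphi(x)=f(x+v)-f(x).
\]
The vector $v$ is $\F_r$-measurable, and $\|\nabla\varphi\|\le L\|v\|=\|\psi\|/4$ everywhere. Applying \eqref{block} to both terms of $\varphi$ gives
\[
\varphi(x^{j+1})-\varphi(x^j)\le\langle\nabla\varphi(x^j),\delta_j\rangle+\ell\|\delta_j\|^2 .
\]
Put $U=\gamma L\sum_{j=r}^{t-1}\E_r\|u_j\|$ and $V=\sum_{j=r}^{t-1}\E_r\|\delta_j\|^2$. Using $\E_j\delta_j=-\gamma u_j$ and summing,
\[
\E_r\varphi(x^t)-\varphi(x^r)\le\frac{U\|\psi\|}{4L}+\ell V .
\]
On the other hand, $|\varphi(x)-\langle\nabla f(x),v\rangle|\le L\|v\|^2/2$ for all $x$. Hence
\[
\E_r\varphi(x^t)-\varphi(x^r)\ge\langle\psi,v\rangle-L\|v\|^2=\frac{3\|\psi\|^2}{16L}.
\]
Thus $3\|\psi\|^2\le4U\|\psi\|+16L\ell V\le\|\psi\|^2+4U^2+16L\ell V$, so $\|\psi\|^2\le2U^2+8L\ell V$. Take expectations, and bound $\E U^2$ by the Cauchy--Schwarz and Jensen inequalities. \hfill$\square$

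\begin{lemma}\label{drift}
For every $t$,
\[
Y_t\le\frac{2\gamma^2L^2}{\beta^2}\sum_{j=r(t)}^{t-\tau_t-1}\left(CN\sigma^2+(CN+\kappa)G_j\right),\qquad
\E\|e_t\|^2\le\frac{\min\{\kappa,C\}}C\,Y_t .
\]
The sum has at most $\kappa-1$ terms.
\end{lemma}

\noindent\emph{Proof.} With $j$ in the stated range,
\[
y_i^t-x^{r(t)}=\frac1{w_i}\sum_j\mathbf 1\{i_j=i\}\delta_j,\qquad \E_j[\mathbf 1\{i_j=i\}\delta_j]=-\frac\gamma C\nabla f_i(y_i^j).
\]
Separate the conditional means from the martingale differences. Orthogonality of the differences and Cauchy--Schwarz for the means give
\[
\sum_i\E\Big\|\sum_j\mathbf 1\{i_j=i\}\delta_j\Big\|^2\le2\sum_j\E\|\delta_j\|^2+\frac{2\kappa\gamma^2}C\sum_jG_j .
\]
The first claim follows from $|w_i|\ge\beta/C$ and \eqref{moments}.

For the second claim, $\|e_t\|\le\frac LC\sum_i\|y_i^t-x^{r(t)}\|$. At most $\min\{\kappa,C\}$ terms of this sum are nonzero, so Cauchy--Schwarz finishes the proof. \hfill$\square$

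\end{document}
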